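# Stabilizing Scheduling Policies from Volume Contraction, for Open and Dense Sets of Feedback Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ discrete-time linear plants of which only $M$ can close their feedback loops at any time. Kundu and Quevedo obtain a stabilizing periodic scheduling policy from a cycle on a graph along which Lyapunov-like functions decrease. We show that it is enough for the cycle to contract $\ell$-dimensional volumes. For $\ell>1$ this needs three conditions: the plants satisfy a regularity condition that holds almost everywhere, certain products of the open-loop and closed-loop matrices have non-real eigenvalues, and the gains avoid a nowhere dense set. One inequality in the poles decides whether such a cycle exists. For $\ell$ equal to the state dimension, this inequality involves only determinants and is necessary for every time-dependent policy. It then gives the exact channel capacity on an open and dense subset of the gains that meet the eigenvalue condition.

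## 1. Introduction

In a Networked Control System (NCS), several feedback loops share one communication channel. If the channel cannot serve all of them at once, a *scheduling policy* selects the loops to be closed at each time, and the other plants run without control. A basic design question is how small the capacity of the channel can be if every plant is to remain stable.

We consider $N$ discrete-time linear plants $(A_i,B_i)$ of dimension $d$, state-feedback gains $K_i$, and an ideal channel that serves $M<N$ plants at a time. Our policies depend on time only.

For continuous-time plants, Hristu-Varsakelis [9] and Lin, Zhai, Fang and Antsaklis [13] derived schedulability conditions from the growth and decay rates of Lyapunov functions. Dai, Lin and Ge treated delays and discrete time [5, 6]. Kundu and Quevedo [11, Theorem 1] proved that a *$T$-contractive cycle* on a weighted directed graph yields a stabilizing periodic policy. They asked what can be done when their search for such a cycle fails. Their method has since been carried over to continuous time [10] and to lossy channels [7]. Necessary and sufficient conditions for a prespecified period appear in [12], where they are checked by enumerating schedules.

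Rates of Lyapunov functions are limited by spectral radii. In the present model, with unstable open loops, the best condition that the rate-based tests above can deliver is therefore

$$\sum_{i=1}^N\frac{\ln\rho(A_i)}{\ln\rho(A_i)-\ln\rho(A_i+B_iK_i)}<M. \tag{1}$$

This paper goes past (1). We insert connecting segments into a schedule that turn the slowly decaying directions of a plant into quickly decaying ones. This mechanism is known from the study of Lyapunov exponents [4] and of the lower spectral radius [3]; see Remark 4. Our contributions are as follows.

- We replace $T$-contractivity by contraction of $\ell_i$-dimensional volumes in plant $i$ (Theorem 1). A plant with $\ell_i=1$ needs no further hypothesis and keeps its gain, so every case covered by [11, Theorem 1] is included. A plant with $\ell_i>1$ must be regular and have suitable products with non-real eigenvalues (Definitions 2 and 3). Its gain may need an arbitrarily small constant retuning.
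- We decide the existence of these cycles by one inequality, and construct them with at most $N$ vertices (Proposition 1). For typical poles, and apart from the case of equality, no test based on the poles alone can do better (Proposition 2).
- Suppose that $\ell_i=d$ is allowed for all plants. Then, for gains outside a closed nowhere dense set, a stabilizing policy exists **if and only if**

$$\sum_{i=1}^N\frac{\ln|\det A_i|}{\ln|\det A_i|-\ln|\det(A_i+B_iK_i)|}<M \tag{2}$$

(Theorem 2). A term is read as $0$ if $|\det A_i|\le1$ or $\det(A_i+B_iK_i)=0$. For any $N$, condition (2) can hold with $M=1$ while (1) fails for every $M<N$.

The model and our tools are in §2, and the main theorem is in §3. In §4 we design the cycles and discuss sharpness. Examples follow in §5 and open questions in §6. The proofs are collected in §7.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and put $\iota=\sqrt{-1}$ and $\ln0=-\infty$. The eigenvalues of a $d\times d$ matrix $X$ are listed with multiplicity so that $|\lambda_1(X)|\ge\dots\ge|\lambda_d(X)|$. We set $\rho_j(X)=|\lambda_1(X)\cdots\lambda_j(X)|$ and $\rho_0=1$. Thus $\rho_1=\rho$ is the spectral radius and $\rho_d=|\det|$.

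## 2. Preliminaries

The plants are

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad i=1,\dots,N,\quad t\in\mathbb N_0,$$

with $A_i\in\mathbb R^{d\times d}$ and $B_i\in\mathbb R^{d\times m}$. Let $0<M<N$, and let $\mathcal V$ be the family of $M$-element subsets of $\{1,\dots,N\}$. A scheduling policy is a map $\gamma:\mathbb N_0\to\mathcal V$. The input is $u_i(t)=K_ix_i(t)$ if $i\in\gamma(t)$, and $u_i(t)=0$ otherwise. We write $K=(K_1,\dots,K_N)$.

**Assumption 1.** Each $A_i+B_iK_i$ is Schur stable, and the channel has no losses or delays.

Unlike [11], we do not require $A_i$ to be unstable.

**Definition 1.** A policy is *stabilizing* if every plant is globally asymptotically stable under it. That is, there are class $\mathcal{KL}$ functions $\beta_i$ with $\|x_i(t)\|\le\beta_i(\|x_i(0)\|,t)$ for all $x_i(0)$ and $t$.

**Problem 1.** Decide whether a stabilizing policy exists, and construct one if it does.

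### 2.1. Individual plants and compound matrices

Plant $i$ switches between $A_{i_u}=A_i$ and $A_{i_s}=A_i+B_iK_i$. A *product* of the plant is a finite product of these two matrices in any order, regarded as a polynomial function of $K_i$. The empty product is $I$.

The evolution of $j$-dimensional volumes is described by the compound $X^{(j)}$, the matrix of all $j\times j$ minors of $X$. The additive compound is $X^{[j]}=\frac{d}{dt}(I+tX)^{(j)}\big|_{t=0}$.

**Fact 1** (see [1]). We have $(XY)^{(j)}=X^{(j)}Y^{(j)}$, $(X^\top)^{(j)}=(X^{(j)})^\top$ and $\|X^{(j)}\|\le\|X\|^j$. The eigenvalues of $X^{(j)}$ are the products of $j$ eigenvalues of $X$ with distinct indices, so $\rho(X^{(j)})=\rho_j(X)$. The map $X\mapsto X^{[j]}$ is linear and preserves commutators.

**Definition 2.** A plant $(A,B)$ is *regular* if it is controllable, $A$ is nonsingular, and $A^n$ has $d$ distinct eigenvalues for every $n\ge1$.

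The plants that are not regular lie in countably many proper algebraic sets, so almost every plant is regular.

**Definition 3.** An index $j\in\{1,\dots,d-1\}$ is *elliptic* for plant $i$ at the gain $K_i$ if some product $E$ of the plant satisfies

$$|\lambda_{j-1}(E)|>|\lambda_j(E)|,\qquad \lambda_{j+1}(E)=\overline{\lambda_j(E)}\notin\mathbb R,\qquad |\lambda_{j+1}(E)|>|\lambda_{j+2}(E)|. \tag{3}$$

Inequalities involving $\lambda_0$ or $\lambda_{d+1}$ are omitted. A vector $\ell\in\{1,\dots,d\}^N$ is *admissible* at $K$ if, whenever $\ell_i>1$, plant $i$ is regular and the indices $1,\dots,\ell_i-1$ are elliptic for it at $K_i$.

Different indices may use different products. Condition (3) persists under small changes of the gain, and hence so does admissibility. The vector $\mathbf 1=(1,\dots,1)$ is always admissible.

For a regular planar plant, $\ell_i=2$ is allowed as soon as one product, for instance $A_i$ itself, has non-real eigenvalues. For a regular plant of any dimension, $\ell_i=d$ is allowed if $A_{i_u}$ satisfies (3) at the odd indices and $A_{i_s}$ at the even ones.

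### 2.2. NCS and directed graphs

As in [11], let $\mathcal G$ be the complete directed graph on $\mathcal V$. Put $A_{i,v}=A_{i_s}$ if $i\in v$, and $A_{i,v}=A_{i_u}$ otherwise. A *word* is a finite sequence $w=v_0v_1\cdots v_{n-1}$ of vertices, with repetitions allowed. Its length is $|w|=n$, and $w^k$ denotes $k$ consecutive copies of $w$. For a nonempty word define

$$\Phi_i(w)=A_{i,v_{n-1}}\cdots A_{i,v_0},\qquad \Lambda_{i,j}(w,K)=\frac1{|w|}\ln\rho_j(\Phi_i(w)).$$

Each $\Lambda_{i,j}(w,\cdot)$ is continuous with values in $[-\infty,\infty[$, and $\Lambda_{i,0}=0$.

**Fact 2** (cf. [15]). If a stabilizing policy exists, then some word $w$ has $\|\Phi_i(w)\|<1$ for all $i$. Conversely, if $\Lambda_{i,1}(w,K)<-\varepsilon_i<0$ for all $i$, then under the periodic policy $www\cdots$ there is a constant $C$ with

$$\|x_i(t)\|\le Ce^{-\varepsilon_it}\|x_i(0)\|\qquad\text{for all } i,\ t,\ x_i(0). \tag{4}$$

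For the first statement, take an initial segment of the policy of a length $t$ with $\beta_i(1,t)<1$ for all $i$. The second follows from Gelfand's formula $\|X^k\|^{1/k}\to\rho(X)$. In particular, the data that admit a stabilizing policy form an open set.

Given $\ell$, we attach to the vertex $v$ the weights $\omega_i(v)=\ell_i^{-1}\ln\rho_{\ell_i}(A_{i,v})$. The edges carry no weights.

**Definition 4.** Let $W$ be a cycle on $\mathcal G$ through distinct vertices $v_0,\dots,v_{n-1}$, $n\ge2$. Let $T_0,\dots,T_{n-1}$ be positive integers, called its $T$-factors, and put $T_W=\sum_qT_q$. We call $W$ *$\ell$-contractive* if

$$\Xi_i(W):=\sum_{q=0}^{n-1}\omega_i(v_q)T_q<0,\qquad i=1,\dots,N.$$

**Remark 1.** A cycle is $T$-contractive in the sense of [11] if, for each $i$, the sum of $\sum_qT_q\ln\hat\lambda_{i,v_q}$ and certain nonnegative edge weights is negative. Here $\hat\lambda_{i,v}$ bounds the one-step growth of a positive definite quadratic form under $A_{i,v}$. Hence

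$$\ln\hat\lambda_{i,v}\ge2\ln\rho(A_{i,v})\ge2\omega_i(v).$$

So a $T$-contractive cycle is $\ell$-contractive for every $\ell$, whichever quadratic forms are used.

## 3. Stabilizing periodic scheduling policies

Fix nominal gains $K^0$ and a vector $\ell$. Only plants with $\ell_i>1$ may be retuned, so the gains range over the affine space

$$\mathcal K=\{K:\ K_i=K_i^0\text{ whenever }\ell_i=1\}.$$

Openness and density are understood relative to $\mathcal K$. The algorithm below maintains a word $w$, gains $K$ and real numbers $y_{i,j}$ such that

$$\Lambda_{i,j}(w,K)<y_{i,j}\qquad\text{for all } 1\le i\le N,\ 1\le j\le\ell_i. \tag{5}$$

**Algorithm 1** (a periodic policy from an $\ell$-contractive cycle).

*Input:* a cycle $W$ with its $T$-factors, rates $\varepsilon_i>0$, and a nonempty open set $U\subset\mathcal K$ of acceptable gains.

*Step I.* Pick $K\in U$. Choose $k$ so that $w=v_0^{kT_0}\cdots v_{n-1}^{kT_{n-1}}$ has $\Lambda_{i,\ell_i}(w,K)<-\ell_i\varepsilon_i$ for all $i$. Choose numbers $y_{i,j}$ that satisfy (5) and $y_{i,\ell_i}<-\ell_i\varepsilon_i$. Put $y_{i,0}=0$.

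*Step II.* Treat $i=1,\dots,N$ in turn. While $y_{i,1}\ge-\varepsilon_i$, perform the following sweep over $j=1,\dots,\ell_i-1$:

1. Replace $y_{i,j}$ by $\frac12(y_{i,j-1}+y_{i,j+1})$.
2. Find $K\in U$, a possibly empty word $w'$ and $k\ge1$ such that (5) holds for the word $w^kw'w^k$.
3. Replace $w$ by $w^kw'w^k$.

*Output:* the gains $K$ and the periodic policy $\gamma=www\cdots$.

**Theorem 1.** *Suppose that, at $K^0$, the vector $\ell$ is admissible and the cycle $W$ is $\ell$-contractive. Choose $\varepsilon_i>0$ with*

$$\Xi_i(W)<-\varepsilon_iT_W,\qquad i=1,\dots,N. \tag{6}$$

*Let $\Omega$ be the open neighbourhood of $K^0$ in $\mathcal K$ on which $\ell$ is admissible and both Assumption 1 and (6) hold.*

*(i) For every nonempty open $U\subset\Omega$, each step of Algorithm 1 can be carried out and the algorithm terminates. Its output satisfies the exponential bound (4).*

*(ii) For all $K$ in an open and dense subset of $\Omega$, there is a periodic policy that satisfies (4) and is therefore stabilizing.*

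**Remark 2.** If $\ell=\mathbf 1$, then $\mathcal K=\{K^0\}$ and Step II is void. By Remark 1, every NCS covered by [11, Theorem 1] is thus covered here with its original gains. For $\ell\ne\mathbf 1$ the point is that $U$ may be arbitrarily small. An unrestricted redesign would make the problem trivial for controllable plants, since deadbeat gains allow $M=1$.

**Remark 3.** The inequalities (5) are strict. So the search in Step II may run through the triples $(K,w',k)$ with $K$ in a countable dense subset of $U$. The final policy also remains stabilizing under sufficiently small errors in all the matrices. We give no bound on the running time, the period or this margin, and we do not claim that the dense set has full measure.

## 4. Algorithmic design of $\ell$-contractive cycles

Put $a_i=\rho_{\ell_i}(A_{i_u})$ and $b_i=\rho_{\ell_i}(A_{i_s})<1$, and define

$$\theta_i(\ell_i)=\begin{cases}\dfrac{\ln a_i}{\ln a_i-\ln b_i},& a_i>1\text{ and }b_i>0,\\[2mm] 0,&\text{otherwise.}\end{cases}$$

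Since $\rho_{\ell_i}^{1/\ell_i}\le\rho$, we have $0\le\theta_i(\ell_i)\le\theta_i(1)<1$. Our test is

$$\sum_{i=1}^N\theta_i(\ell_i)<M. \tag{7}$$

It is (1) for $\ell=\mathbf 1$, and (2) for $\ell=(d,\dots,d)$. The following construction is McNaughton's wrap-around rule [14].

**Algorithm 2** (an $\ell$-contractive cycle).

*Step I.* Choose positive integers $T$ and $L_i$ with $T\theta_i(\ell_i)<L_i<T$ and $\sum_iL_i=MT$.

*Step II.* Fill the positions $0,\dots,MT-1$ with $L_1$ copies of $1$, then $L_2$ copies of $2$, and so on. For $0\le t<T$, let $v(t)$ be the set of entries at the positions $t,t+T,\dots,t+(M-1)T$.

*Output:* the successive values of $v(\cdot)$, with their durations as $T$-factors.

**Proposition 1.** *An $\ell$-contractive cycle exists if and only if (7) holds. In that case Algorithm 2 produces one with at most $N$ vertices.*

Theorem 1 therefore applies whenever $\ell$ is admissible and (7) holds. By Remark 1, no $T$-contractive cycle exists when (1) fails. The sufficiency of (1) is essentially the known utilization bound [5, 6, 9, 13], and we claim no novelty for it.

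At the other extreme, $\ell=(d,\dots,d)$, the test is exact up to a nowhere dense set of gains.

**Theorem 2.** *(i) Under Assumption 1, if a stabilizing policy exists, periodic or not, then (2) holds.*

*(ii) Let $d\ge2$ and let all plants be regular. Let $\mathcal F$ be the open set of gains that satisfy Assumption 1 and at which all of $1,\dots,d-1$ are elliptic for every plant. For all $K$ in an open and dense subset of $\mathcal F$ and all $M$, a stabilizing policy exists if and only if (2) holds. The least sufficient capacity is then $\lfloor\sum_i\theta_i(d)\rfloor+1$.*

Intermediate values of $\ell$ are sharp in a different sense. Call $j$ a *common gap* of plant $i$ if $j=d$, or if $|\lambda_j|>|\lambda_{j+1}|$ for both $A_{i_u}$ and $A_{i_s}$.

**Proposition 2.** *Suppose that each $\ell_i$ is a common gap of plant $i$ and that $\sum_i\theta_i(\ell_i)>M$. Then there is an NCS with $m=d$ and the same open-loop and closed-loop poles such that no NCS in some neighbourhood of it has a stabilizing policy.*

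Typically the plants are regular, and each of $A_{i_u}$, $A_{i_s}$ has simple eigenvalues whose moduli agree only within conjugate pairs. Every index below the first common gap is then elliptic, so the vector $\ell$ of first common gaps is admissible. It can be read off from the poles. For this $\ell$, Theorem 1 applies if the sum in (7) is below $M$. If the sum exceeds $M$, the poles alone cannot guarantee a stabilizing policy, even after a small retuning.

**Remark 4.** The closest mathematical precedent is the work of Bochi and Morris [3] on the lower spectral radius of one set of matrices. We take from it the use of products $PRP$ in which $R$ exchanges expanding and contracting directions. The idea goes back to Mañé and to Bochi and Viana [4].

In the absence of a dominated splitting, Bochi and Morris reach the determinant rate for generic tuples of $2\times2$ matrices with positive determinants [3, Theorems 1 and 4]. In higher dimensions they reach the corresponding compound rate by perturbations that may add matrices to the set [3, Theorem 3].

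Here each plant keeps exactly two matrices in every dimension. The open-loop matrix is fixed, and the closed-loop matrix moves only through the gain, even if there is a single input. In addition, one schedule must serve all $N$ plants. Our hypothesis (3) is stronger than the absence of domination, so we do not settle the fixed-cardinality question raised in [3].

## 5. Numerical examples

**Example 1** (size of the improvement). Take $N=100$ controllable plants with $d=3$. Let the open-loop poles be $(1\pm\iota\sqrt{15})/2$ and $1/2$, and the closed-loop poles $0.9$ and $\pm0.1\iota$. The ratio $\mu$ of the two non-real open-loop poles has $\mu+\mu^{-1}=-7/4$, which is not an algebraic integer. So $\mu$ is not a root of unity and the plants are regular.

The open loop makes index $1$ elliptic, and the closed loop makes index $2$ elliptic. We find $\theta_i(1)\approx0.868$ and $\theta_i(3)\approx0.128$. A $T$-contractive cycle needs $M\ge87$. By Theorem 1, $M=13$ suffices after an arbitrarily small retuning. By Theorem 2(i), $M=12$ does not.

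**Example 2** (an explicit policy). Let $M=1$, and take five copies of

$$A=\begin{pmatrix}0&1\\-1.8&2.1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad K=\begin{pmatrix}1.71&-1.1\end{pmatrix}.$$

The open-loop poles are non-real with modulus $\sqrt{1.8}$. Write $A_s=A+BK$. In the basis $(1,0.9)^\top,(1,0.1)^\top$,

$$A_s=\begin{pmatrix}0.9&0\\0&0.1\end{pmatrix},\qquad A=\begin{pmatrix}0&-2\\0.9&2.1\end{pmatrix},\qquad A_s^kAA_s^k=0.09^k\begin{pmatrix}0&-2\\0.9&2.1\cdot9^{-k}\end{pmatrix}.$$

Identify each vertex with its single plant, and let

$$w=(1^k\,2\,1^k)(2^k\,3\,2^k)(3^k\,4\,3^k)(4^k\,5\,4^k)(5^k\,1\,5^k).$$

Each $\Phi_i(w)$ consists of one block $A_s^kAA_s^k$, one further factor $A_s$, and $8k+3$ factors $A$ in at most three runs. Hence $\|\Phi_i(w)\|\le C(0.09\cdot1.8^4)^k\le C\,0.945^k$ with $C$ independent of $k$. For large $k$ the policy is stabilizing, with no retuning.

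Here $\theta_i(1)\approx0.736$, so a $T$-contractive cycle needs $M=4$. Also $\theta_i(2)=\ln1.8/\ln20\approx0.196$, so no policy can serve six copies with $M=1$.

If the closed-loop poles are moved to $1-\delta$ and $\delta$, then $\theta_i(1)\to1$ and $\theta_i(2)\to0$ as $\delta\to0$. The plant is regular, since now $\mu+\mu^{-1}=0.45$. So for any $N$ and small $\delta$, Theorem 1 applies with $M=1$, while (1) fails for every $M<N$.

**Example 3** (retuning cannot always be avoided). Let $M=1$, and take two copies of

$$A=\begin{pmatrix}6&-8\\8&6\end{pmatrix},\qquad B=I,\qquad A+BK=\begin{pmatrix}1/2&0\\0&0\end{pmatrix}.$$

Pairs of this type are studied in [8]. The plant is regular, since $\mu+\mu^{-1}=-0.56$. Index $1$ is elliptic and $\theta_i(2)=0$.

The $(1,1)$ entry of $A^n$ is $2^n\operatorname{Re}(3+4\iota)^n$, which is $2^n$ times an odd integer. So a product with $n_u$ open-loop and $n_s$ closed-loop factors has a $(1,1)$ entry of modulus at least $2^{n_u-n_s}$. In every word, one of the two plants has $n_u\ge n_s$. By Fact 2, no policy is stabilizing for these particular gains.

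## 6. Concluding remarks

For regular plants with enough elliptic indices, a cycle that contracts volumes can be turned into a stabilizing periodic policy after an arbitrarily small change of the gains. This replaces the spectral radius bound (1) by (7). When all indices are elliptic, it determines the required capacity on an open and dense set of gains.

We have not determined the exact capacity for plants with a non-elliptic index. It would also be useful to know how the period and the robustness margin behave as the sum in (7) approaches $M$.

## 7. Proofs of results

### 7.1. Three lemmas on a single plant

In this subsection $(A,B)$ is one regular plant, $K\in\mathbb R^{m\times d}$ is its gain, and $1\le j<d$. Let $\lambda_a=\lambda_a(A)$. Choose right eigenvectors $z_a$ (columns) and left eigenvectors $\zeta_a$ (rows) with $\zeta_az_b=\delta_{ab}$. Controllability gives $\zeta_aB\ne0$ for every $a$.

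We use two standard results. A simple eigenvalue and its spectral projection depend analytically on the matrix. By Kronecker's theorem, if $\pi,\phi_1,\dots,\phi_r$ are rationally independent, then the sequence $(e^{\iota n\phi_1},\dots,e^{\iota n\phi_r})$ accumulates at every point of the $r$-torus.

The first lemma is in the spirit of known results on groups generated by two matrices that differ by rank one [2].

**Lemma 1.** *For a dense set of gains $K$, the compounds $X(K)^{(j)}$ of the products $X$ span the space of all real square matrices of size $\binom dj$.*

*Proof.* It suffices to find one such gain. The determinant of a spanning family of $\binom dj^2$ compounds is then a nonzero polynomial in $K$.

Choose $g\in\mathbb R^m$ with $\zeta_aBg\ne0$ for all $a$, and put $f=A^{-1}Bg$. Choose a real row $h$ with $hz_a\ne0$ for all $a$ and $hA^nf\ne0$ for $|n|<d$. Both choices only have to avoid finitely many proper subspaces. By the Vandermonde determinant, the columns $A^nf$, $0\le n<d$, form a basis, and so do the rows $hA^{-n}$, $0\le n<d$. Take $K=gh$, so that $A+BK=A(I+fh)$.

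The span $\mathcal A$ of the compounds of products is an algebra containing $I$. By the Cayley–Hamilton theorem it contains $(A^{(j)})^{-1}$. By Fact 1, the space $\mathfrak g=\{Y:Y^{[j]}\in\mathcal A\}$ is closed under commutators.

Put $Y_n=A^nfhA^{-n}$. Then $I+Y_n=A^{n-1}(A+BK)A^{-n}$, so $(I+Y_n)^{(j)}\in\mathcal A$. Since $Y_n$ has rank one, the minors of $I+tY_n$ are affine in $t$, and $(I+Y_n)^{(j)}=I+Y_n^{[j]}$. Hence $Y_n\in\mathfrak g$.

With $\tau=hf\ne0$ we have $Y_n^2=\tau Y_n$, and therefore

$$[Y_n,[Y_n,Y_{n'}]]+\tau[Y_n,Y_{n'}]=2\tau Y_nY_{n'}-2Y_nY_{n'}Y_n.$$

The last term is a multiple of $Y_n$. So $\mathfrak g$ contains

$$Y_nY_{n'}=(hA^{n'-n}f)\,A^nf\,hA^{-n'},\qquad 0\le n,n'<d.$$

These matrices span $\mathbb R^{d\times d}$.

Thus $\mathcal A$ contains $E_{ab}^{[j]}$ for every matrix unit $E_{ab}$. Index the standard basis $e_J$ of the compound space by the $j$-element sets $J$. The matrix $\prod_{a\in J}E_{aa}^{[j]}$ is the coordinate projection onto $e_J$. For $b\in J$ and $a\notin J$, the matrix $E_{ab}^{[j]}$ sends $e_J$ to $\pm e_{(J\setminus\{b\})\cup\{a\}}$. Products of these give every matrix unit of the compound space, up to sign. ∎

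**Lemma 2.** *Let $E$ be a product with at least one factor $A+BK$, and let $\mu\in\mathbb C$. Then*

$$H(K)=\prod_{a\ne b}\bigl(\lambda_a(E(K))-\mu\lambda_b(E(K))\bigr)$$

*does not vanish identically on any nonempty open set of gains.*

*Proof.* The expression is symmetric in the eigenvalues, so $H$ is a polynomial in $K$. It suffices to show that $H\ne0$ at some complex gain.

Choose $g_a\in\mathbb C^m$ with $\zeta_aBg_a=a\lambda_a$ for $a=1,\dots,d$, and let $K=\sum_ag_a\zeta_a$. Suppose that $E$ has $n$ factors, of which $s\ge1$ are closed-loop. The matrix $E(0)=A^n$ has simple eigenvalues, and

$$\zeta_a\,\frac{d}{dt}E(tK)\Big|_{t=0}\,z_a=s\lambda_a^{n-1}\zeta_aBKz_a=sa\lambda_a^n.$$

So the eigenvalues of $E(tK)$ are analytic functions of the form $\lambda_a^n(1+sat+O(t^2))$. The factors of $H(tK)$ are

$$(\lambda_a^n-\mu\lambda_b^n)+st\,(a\lambda_a^n-b\mu\lambda_b^n)+O(t^2).$$

If both brackets vanished, then $(a-b)\lambda_a^n=0$, which is false. Hence $H(tK)\ne0$ for small $t\ne0$. ∎

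The next lemma supplies the connecting words. It gives an exact cancellation by moving only the gain.

**Lemma 3.** *Let $U$ be an open set that contains a gain at which $j$ is elliptic. Let $\Pi(K)$ be a nonzero real square matrix of size $\binom dj$ that depends continuously on $K\in U$. Then there are a gain $K\in U$ and a product $X$ with*

$$F_X(K):=\operatorname{tr}\bigl(\Pi(K)X(K)^{(j)}\bigr)=0.$$

*Proof.* Shrink $U$ so that one product $E$ satisfies (3) on all of $U$. If $E$ is a power of $A$, then $A$ also satisfies (3), and we take $E=A$.

By (3), the number $\lambda_1(E)\cdots\lambda_{j-1}(E)$ is real and nonzero. So $E^{(j)}$ has exactly two eigenvalues of maximal modulus, and they are simple and non-real. Write them as $\nu=|\nu|e^{\iota\phi}$ and $\bar\nu$, with $0<\phi<\pi$. Let $Q$ be the rank-one spectral projection for $\nu$. Both $\phi$ and $Q$ are continuous in $K$, and at each $K\in U$

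$$|\nu|^{-n}(E^n)^{(j)}=e^{\iota n\phi}Q+e^{-\iota n\phi}\bar Q+o(1)\qquad(n\to\infty). \tag{8}$$

Since $\Pi$ and $Q$ are nonzero, the bilinear form $(Y_1,Y_2)\mapsto\operatorname{tr}(\Pi Y_2QY_1)$ is nonzero on some pair of matrix units. By Lemma 1 there are therefore products $X_1,X_2$ such that

$$c(K)=\operatorname{tr}\bigl(\Pi X_2^{(j)}QX_1^{(j)}\bigr)$$

is nonzero at some point of $U$. Shrink $U$ to a ball on which $c\ne0$. By (8),

$$|\nu|^{-n}F_{X_2E^nX_1}(K)=2\operatorname{Re}\bigl(c(K)e^{\iota n\phi(K)}\bigr)+o(1). \tag{9}$$

Suppose that the assertion is false. Each $F_X$ is real and continuous, and $U$ is connected. Hence

$$F_X(K)F_X(K')>0\qquad\text{for all products } X \text{ and all } K,K'\in U. \tag{10}$$

*Case 1: $E$ has a factor $A+BK$.* The number $e^{2\iota\phi}=\nu/\bar\nu$ is a ratio of two eigenvalues of $E$. By Lemma 2, $\phi$ is not constant, so $\phi(U)$ is a nondegenerate interval. Choose $K,K'\in U$ such that $\pi,\phi(K),\phi(K')$ are rationally independent. By Kronecker's theorem, along some sequence $n\to\infty$,

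$$c(K)e^{\iota n\phi(K)}\to|c(K)|,\qquad c(K')e^{\iota n\phi(K')}\to-|c(K')|.$$

With (9), this contradicts (10).

*Case 2: $E=A$.* Now $\nu$ and $Q$ do not depend on $K$. Regularity implies that $\phi/\pi$ is irrational. We use the following observation about complex numbers $\alpha,\beta,\alpha',\beta'$:

$$\operatorname{Re}(\alpha e^{\iota\xi}+\beta e^{\iota\eta})\cdot\operatorname{Re}(\alpha'e^{\iota\xi}+\beta'e^{\iota\eta})\ge0\ \text{ for all }\xi,\eta\in\mathbb R\quad\Longrightarrow\quad\alpha'\bar\alpha\in\mathbb R. \tag{11}$$

To prove it, assume $\alpha\ne0$, and choose $\xi_0,\eta_0$ with $\operatorname{Re}(\alpha e^{\iota\xi_0})=\operatorname{Re}(\beta e^{\iota\eta_0})=0$. For $\eta=\eta_0$ and for $\eta=\eta_0+\pi$, the first factor changes sign at $\xi=\xi_0$. The second factor must then vanish at both points. Adding the two equations gives $\operatorname{Re}(\alpha'e^{\iota\xi_0})=0$, which proves (11).

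Let $n\to\infty$ with $e^{\iota n\phi}\to e^{\iota\xi}$, for arbitrary $\xi$. Then (9), (10) and (11) with $\beta=\beta'=0$ give

$$c(K')\overline{c(K)}\in\mathbb R\setminus\{0\}\qquad\text{for all }K,K'\in U. \tag{12}$$

Next put

$$S=(A+BK)^{(j)},\qquad p(K)=\operatorname{tr}(QS),\qquad q(K)=\operatorname{tr}\bigl(\Pi X_2^{(j)}QS\bar QX_1^{(j)}\bigr).$$

Since $Q$ has rank one, $QSQ=pQ$. For $X=X_2A^n(A+BK)A^{n'}X_1$, formula (8) gives

$$|\nu|^{-n-n'}F_X(K)=2\operatorname{Re}\bigl(c(K)p(K)e^{\iota(n+n')\phi}+q(K)e^{\iota(n-n')\phi}\bigr)+o(1)$$

as $n,n'\to\infty$. Given $\xi$ and $\eta$, let $e^{\iota n\phi}\to e^{\iota(\xi+\eta)/2}$ and $e^{\iota n'\phi}\to e^{\iota(\xi-\eta)/2}$. By (10) and (11), the number $c(K')p(K')\overline{c(K)p(K)}$ is real. With (12), this yields

$$p(K')\overline{p(K)}\in\mathbb R \tag{13}$$

on $U\times U$. Since $p$ is a polynomial, (13) holds for all real gains $K,K'$.

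Order the conjugate pair $\lambda_j,\lambda_{j+1}$ so that $\nu=\lambda_1\cdots\lambda_j$. Then $p(K)$ is the leading $j\times j$ principal minor of $A+BK$ in the basis $z_1,\dots,z_d$. In particular $p(0)=\nu$.

Choose $g\in\mathbb C^m$ with $\zeta_jBg=\iota\lambda_j$, and take the real gain $K'=g\zeta_j+\bar g\bar\zeta_j$. The row $\bar\zeta_j$ is a left eigenvector for $\lambda_{j+1}$. So $K'z_a=0$ for $a<j$, and $K'z_j=g$. The leading $j\times j$ block of $A+BK'$ is therefore triangular, and

$$p(K')=\lambda_1\cdots\lambda_{j-1}(\lambda_j+\iota\lambda_j)=(1+\iota)\nu.$$

Hence $p(K')\overline{p(0)}=(1+\iota)|\nu|^2$, which contradicts (13). ∎

### 7.2. Proof of Theorem 1

We return to the NCS. The next lemma improves one exponent of one plant, at a vanishing cost to all the others.

**Lemma 4.** *Let $U\subset\mathcal K$ be a nonempty open set on which $\ell$ is admissible. Fix a nonempty word $w$, a plant $i$ and an index $1\le j<\ell_i$. There are $K\in U$ and a word $w'$ such that $w_k=w^kw'w^k$ satisfies*

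$$\limsup_{k\to\infty}\Lambda_{i',j'}(w_k,K)\le\Lambda_{i',j'}(w,K)\qquad\text{for all }i',j', \tag{14}$$

$$\limsup_{k\to\infty}\Lambda_{i,j}(w_k,K)\le\tfrac12\bigl(\Lambda_{i,j-1}(w,K)+\Lambda_{i,j+1}(w,K)\bigr). \tag{15}$$

*Proof.* For any fixed $K$ and $w'$,

$$\rho_{j'}(\Phi_{i'}(w_k))\le\bigl\|(\Phi_{i'}(w)^{(j')})^k\bigr\|^2\,\bigl\|\Phi_{i'}(w')^{(j')}\bigr\|.$$

Since $|w_k|=2k|w|+|w'|$, Gelfand's formula gives (14).

In the rest of the proof, $\lambda_a$ and $\rho_a$ refer to $\Phi_i(w)$. If $|\lambda_j|=|\lambda_{j+1}|$ at some $K\in U$, then $\rho_j^2=\rho_{j-1}\rho_{j+1}$ there. In that case (15) follows from (14), with $w'$ empty.

Otherwise $|\lambda_j|>|\lambda_{j+1}|$ throughout $U$. Then $G=\Phi_i(w)^{(j)}$ has a simple real eigenvalue $\sigma$ with $|\sigma|=\rho_j$. All its other eigenvalues have modulus at most $\rho_{j-1}|\lambda_{j+1}|<\rho_j$. The spectral projection $\Pi$ for $\sigma$ is real, has rank one and is continuous in $K_i$. With $R=G-\sigma\Pi$ we have

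$$G^k=\sigma^k\Pi+R^k\quad(k\ge1),\qquad\rho(R)\le\rho_{j-1}|\lambda_{j+1}|<|\sigma|.$$

Fix the gains of the other plants at a point of $U$. Since $\ell_i>1$, plant $i$ is regular and $K_i$ still ranges over an open subset of $\mathbb R^{m\times d}$. Lemma 3 gives $K\in U$ and a product $X$ of plant $i$ with $\operatorname{tr}(\Pi X^{(j)})=0$. As $\Pi$ has rank one, $\Pi X^{(j)}\Pi=0$.

Because $0<M<N$, some vertices contain $i$ and some do not. Hence $X=\Phi_i(w')$ for a word $w'$. For this word,

$$\Phi_i(w_k)^{(j)}=G^kX^{(j)}G^k=\sigma^k\bigl(\Pi X^{(j)}R^k+R^kX^{(j)}\Pi\bigr)+R^kX^{(j)}R^k.$$

Consequently

$$\limsup_{k\to\infty}\bigl\|\Phi_i(w_k)^{(j)}\bigr\|^{1/k}\le|\sigma|\rho(R)\le\rho_{j-1}\rho_{j+1}.$$

Taking logarithms and dividing by $2|w|$ gives (15). ∎

*Proof of Theorem 1.* We first check Step I. For $K\in U$ and $w=v_0^{kT_0}\cdots v_{n-1}^{kT_{n-1}}$,

$$\rho_{\ell_i}(\Phi_i(w))\le\prod_q\bigl\|(A_{i,v_q}^{(\ell_i)})^{kT_q}\bigr\|.$$

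By Gelfand's formula and (6), the upper limit of $\Lambda_{i,\ell_i}(w,K)$ as $k\to\infty$ is at most $\ell_i\Xi_i(W)/T_W<-\ell_i\varepsilon_i$. So $k$ and the numbers $y_{i,j}$ can be chosen as required.

Next we show that each search in Step II succeeds. Suppose that (5) holds just before $y_{i,j}$ is updated. The gains in $U$ that satisfy (5) for the current $w$ and $y$ form a nonempty open set $U'$. Apply Lemma 4 on $U'$. At the resulting gains, the right-hand side of (15) is strictly less than $\frac12(y_{i,j-1}+y_{i,j+1})$, which is the new value of $y_{i,j}$. By (14), all the other inequalities in (5) hold for $w_k$ when $k$ is large. So (5) is restored.

To prove termination, fix $i$. If $\ell_i=1$, then $y_{i,1}<-\varepsilon_i$ from the start. Otherwise note that $y_{i,\ell_i}$ never changes, and put

$$\delta_j=y_{i,j}-\frac j{\ell_i}\,y_{i,\ell_i},\qquad \Delta=\max_{0\le j\le\ell_i}\delta_j.$$

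Then $\delta_0=\delta_{\ell_i}=0$, so $\Delta\ge0$. Each update replaces $\delta_j$ by the mean of its two neighbours. By induction on $j$, after a sweep we have $\delta_j\le(1-2^{-j})\Delta$, where $\Delta$ is the value before the sweep. Thus each sweep multiplies $\Delta$ by at most $1-2^{-\ell_i}$.

Since $y_{i,1}\le y_{i,\ell_i}/\ell_i+\Delta$ and $y_{i,\ell_i}/\ell_i<-\varepsilon_i$, finitely many sweeps give $y_{i,1}<-\varepsilon_i$. Sweeps for other plants leave $y_{i,1}$ unchanged.

At the end, (5) gives $\Lambda_{i,1}(w,K)<-\varepsilon_i$ for all $i$. Fact 2 yields (4), which proves (i).

The gains for which some word satisfies these $N$ strict inequalities form an open set. By (i), this set meets every nonempty open subset of $\Omega$. This proves (ii). ∎

### 7.3. Proofs of the results in §4

Write $\theta_i=\theta_i(\ell_i)$. If plant $i$ has access for a fraction $\alpha_i$ of a word or of a cycle, then $\sum_i\alpha_i=M$. Consider the inequalities

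$$b_i^{\alpha_i}a_i^{1-\alpha_i}<1,\qquad i=1,\dots,N, \tag{16}$$

with $0^0=1$. If $\theta_i>0$, the $i$-th inequality is equivalent to $\alpha_i>\theta_i$. If $\theta_i=0$, it holds for every $\alpha_i\in\,]0,1[$. In particular, (16) implies (7). This follows by summation if some $\theta_i$ is positive, and from $M>0$ otherwise.

*Proof of Proposition 1.* A cycle is $\ell$-contractive exactly when its access fractions satisfy (16). So (7) is necessary.

Assume (7). For large $T$, the integers $\lfloor T\theta_i\rfloor+1$ are at most $T-1$, their sum is at most $MT$, and $N(T-1)\ge MT$. Increasing them one unit at a time, without exceeding $T-1$, gives integers $L_i$ as in Step I of Algorithm 2.

The $L_i<T$ consecutive copies of $i$ occupy distinct residues modulo $T$. So every $v(t)$ has $M$ elements, and $i$ belongs to exactly $L_i$ of these sets. The fractions $\alpha_i=L_i/T\in\,]\theta_i,1[$ satisfy (16).

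For $1\le t<T$, we have $v(t)\ne v(t-1)$ only if the copies of one of the plants $2,\dots,N$ start at a position congruent to $t$ modulo $T$. So there are at most $N-1$ changes. The sum of the elements of $v(t)$ increases at each change, so the successive values are distinct. There are at least two of them, because $0<L_1<T$. They form the required cycle. ∎

*Proof of Theorem 2.* Take $\ell=(d,\dots,d)$.

(i) By Fact 2, some word has $\|\Phi_i(w)\|<1$ for all $i$. Then

$$\bigl(b_i^{\alpha_i}a_i^{1-\alpha_i}\bigr)^{|w|}=|\det\Phi_i(w)|<1.$$

So (16) holds, and (2) follows.

(ii) For $0<M<N$, let $\mathcal S_M$ be the set of gains that admit a stabilizing policy with capacity $M$. It is open by Fact 2, so its boundary $\partial\mathcal S_M$ is closed and nowhere dense.

If $K\in\mathcal F$ satisfies (2), then Proposition 1 and Theorem 1 show that $K$ lies in the closure of $\mathcal S_M$. So either $K\in\mathcal S_M$ or $K\in\partial\mathcal S_M$. Together with (i), this proves the equivalence on $\mathcal F\setminus\bigcup_{M=1}^{N-1}\partial\mathcal S_M$, which is open and dense in $\mathcal F$. The formula for the least capacity follows, since $\sum_i\theta_i(d)<N$ and capacity $N$ always suffices. ∎

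*Proof of Proposition 2.* Let $D_{i_u}$ and $D_{i_s}$ be real normal block diagonal matrices with the spectra of $A_{i_u}$ and $A_{i_s}$. We use a $1\times1$ block for each real eigenvalue and a scaled rotation for each conjugate pair, in order of nonincreasing modulus. Consider the NCS with

$$A_i=D_{i_u},\qquad B_i=I,\qquad K_i=D_{i_s}-D_{i_u}.$$

Fix a plant with $\theta_i>0$. Let $D$ be either of its two matrices, and let $r=\rho_{\ell_i}(D)>0$. Since $\ell_i$ is a common gap, the first $\ell_i$ coordinates make up a union of blocks. The compound of $D$ is normal, so

$$D^{(\ell_i)}=\operatorname{diag}(\pm r,R)\qquad\text{with }\|R\|<r.$$

The block $R$ is absent if $\ell_i=d$.

Let $0<\kappa<1$. Every matrix sufficiently close to $D^{(\ell_i)}$ maps the cone $\{(\xi_1,\xi'):\|\xi'\|\le|\xi_1|\}$ into itself, and multiplies $|\xi_1|$ by at least $\kappa r$ on it. The cone is the same for both modes. So, for every NCS in a neighbourhood that depends on $\kappa$, and for every word $w$,

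$$\|\Phi_i(w)\|^{\ell_i}\ge\bigl\|\Phi_i(w)^{(\ell_i)}\bigr\|\ge\bigl(\kappa\,b_i^{\alpha_i}a_i^{1-\alpha_i}\bigr)^{|w|}.$$

Here $a_i$ and $b_i$ are the unperturbed values.

If such an NCS had a stabilizing policy, Fact 2 would give a word with

$$\alpha_i>\theta_i+\frac{\ln\kappa}{\ln a_i-\ln b_i}\qquad\text{whenever }\theta_i>0.$$

Since $\sum_i\theta_i>M=\sum_i\alpha_i$, this is impossible once $\kappa$ is close enough to $1$. ∎
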